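# Limits of Separate Codes for Detecting Errors in Rounded Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

*A separate checker summarizes each operand on its own and tests the result against these summaries. Residue codes and reduced precision checking (RPC) are both of this kind. We determine how many check bits are needed to protect the leading k bits of a rounded result, for any fixed real analytic computation on a small generic range of operands. If additive checksums of the operands determine the result, then O(1) randomized check bits protect all but O(1) result bits. Otherwise, as for fused multiply-add, Ω(k) check bits are necessary, and RPC is optimal up to a constant factor. If the arithmetic unit may also pass h untrusted hint bits to a checker that uses v bits, this bound becomes (h+1)v = Ω(k). For algebraic computations we match it within a factor O(log k), and we verify the correct rounding of an n-bit result with O(√(n log n)) bits in all. Our cost measure is bits communicated, not gates.*

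## 1 Introduction

This paper asks whether rounded arithmetic has a counterpart to the residue code. For exact integer addition and multiplication, residues modulo a small random prime catch an error in any bit position. Peterson [4] showed that residue codes are essentially the only separate codes for an adder.

For floating point arithmetic, Zhang, Nathan, and Sorin [1], building on [2][3], repeat each operation on the leading bits of its operands. Every additional protected bit then costs a check bit per operand. Their work leaves two questions. First, is this trade-off forced by rounding, or could a better code avoid it? Second, can residues cope with rounding at all? They could not tell how the residue scheme of [5] does so, and they noted that trusting rounding information from the unit would leave the rounding logic unchecked.

We answer both questions for separate checkers, for a fixed computation on a small generic cube of operands. Our contributions are as follows:

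- We classify all analytic computations, with any number of operands and results. Either checksums determine the result and O(1) check bits suffice, or RPC uses the fewest check bits possible, up to a constant factor. The lower bound allows randomness, interaction, and unlimited computation.
- We show that rounding information need not be trusted. For algebraic computations in the second class, we find the trade-off between hint bits and check bits up to a logarithmic factor.
- We show that, up to logarithmic factors, the same trade-off governs residue checking of a single multiplication or division.

## 2 Background and Notation

### 2.1 Computations

A **computation** is a real analytic map $f$ from an open subset of $\mathbb R^m$ to $\mathbb R^r$. It may be one instruction or a fixed program. It is **algebraic** on a cube if its graph there is defined by a Boolean combination of polynomial inequalities with integer coefficients.

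Floating point numbers with a fixed sign and exponent form a uniform grid. We therefore take operands and results to be multiples of $2^{-n}$, with the operands in a cube $Q$. A fault-free unit returns a value $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le K2^{-n}$, for a constant $K$. Results are compared in the maximum norm.

Constants $c,C>0$, and those implied by $O$, $\Omega$, and $\lesssim$, depend only on $f$, $Q$, $K$, and fixed cutoff functions. We write $e(t)=e^{2\pi it}$. Unmarked norms $\|\cdot\|$ are $L^2$ norms.

### 2.2 Separate Checkers

A **separate checker** has $m$ encoders and a judge. Encoder $i$ sees only the operand $x_i$, and the judge sees the whole claimed result $z$. All of them see an $h$-bit **hint** from the unit. They also share a random string that is independent of $x$, $z$, and the hint. They broadcast at most $v\ge1$ **check bits** in total, in any number of rounds, and then the judge accepts or rejects.

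The checker **protects $k$ bits** if, for every grid point $x\in Q$:

- the result $\tilde f(x)$, with a suitable hint, is accepted with probability at least 2/3;
- every $z$ with $|z-f(x)|>2^{-k}$, with every hint, is accepted with probability at most 1/3.

In RPC, each encoder sends $k+O(1)$ leading bits. This protects $k\le n-C$ bits with $h=0$ and $v=mk+O(1)$.

### 2.3 Checksums and Defect

A **checksum** of $f$ is an analytic function $\psi_1(x_1)+\dots+\psi_m(x_m)$ whose differential vanishes on $\ker df$. Near a generic point, this says that its value can be read from the result. For example, $\log a+\log b$ is a checksum of $ab$. An operand is **exposed** if it is a checksum by itself.

**Lemma 1.** *Every nonempty open subset of the domain of $f$ contains a closed cube $Q=I_1\times\dots\times I_m$, with dyadic corners and side at most 1, such that the following hold on an open cube containing $Q$.*

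1. *There are analytic coordinates $(y,q,w,s)$ in which $f=G(y,q,w)$, with $G$ analytic and bi-Lipschitz. Here $y$ lists the exposed operands, and $q=\sum_i\varphi_i(x_i)\in\mathbb R^\kappa$, with $\varphi_i=0$ for exposed $x_i$.*
2. *There is an analytic matrix $V(x)$ whose columns are a basis of $\ker df(x)$ followed by the unit vectors of the exposed operands. Its rows $V_i(x)$ vanish nowhere. The analytic solutions $a=(a_1(x_1),\dots,a_m(x_m))$ of*
$$\sum_i a_i(x_i)V_i(x)=0 \tag{1}$$
*are exactly the gradients of $\lambda\cdot q$, for $\lambda\in\mathbb R^\kappa$.*
3. *For each $i$ there is a set $B_i$ of $\kappa$ indices, not containing $i$, such that $(x_j)_{j\in B_i}\mapsto\sum_{j\in B_i}\varphi_j(x_j)$ is a diffeomorphism onto its image.*

The proof is in Appendix A. We call such a cube **regular** and write $\Phi=(y,q,w)$. By item 2, every checksum is a function of $(y,q)$. Thus $w$ is the part of the result that no checksum sees. The **defect** of $f$ on $Q$ is $d=\dim w$.

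## 3 Separate Checking and Its Challenges

Sections 6–8 prove the following.

**Theorem 1.** *Let $f$ be analytic, let $Q$ be a regular cube with defect $d$, and let $C\le k\le n-C$.*

*(a) If $d=0$, a separate checker with $h=0$ and $v\le C$ protects $n-C$ bits.*

*(b) If $d>0$, every separate checker that protects $k$ bits has $(h+1)v\ge ck$.*

*(c) If $f$ is algebraic on $Q$, then for every $0\le h\le k$, some separate checker protects $k$ bits with $(h+1)v\le Ck\log k$. If also the unit rounds to nearest, with ties to even, then for every $0\le h\le n$, some separate checker with $(h+1)v\le Cn\log n$ rejects every $z\ne\tilde f(x)$ with probability at least 2/3, whatever the hint.*

*The checkers in (a) and (c) use one message per encoder and never reject a fault-free unit.*

Addition, subtraction, multiplication, division, and square root have defect zero. In general, a scalar $f$ that depends on all its operands has defect zero exactly when $f=G(\sum\psi_i(x_i))$. In that case $\partial_if/\partial_jf$ depends only on $x_i$ and $x_j$. Fused multiply-add, $f=ab+c$, has $\partial_af/\partial_cf=b$, so its defect is 1.

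### 3.1 Challenge #1: Arbitrary Summaries

An encoder may send any function of its operand, such as a random hash of the digits of its logarithm. Counting operands that share a summary gives no useful bound against randomized checkers, as part (a) shows. We must instead control the distribution of $f(x)$ on an arbitrary product set.

### 3.2 Challenge #2: Partial Checksums

A computation can have both checksums and positive defect. An example is $(x_1+x_2+x_3+x_4,\ x_1x_2+x_3)$. The checker can then test some directions to full precision. We must show that this gives it no leverage in the others, however large $n$ is.

### 3.3 Challenge #3: Untrusted Hints

A fault can corrupt the result and the hint together. Moreover, the correct rounding direction can depend on bits far below the last bit of the result. A short hint must certify that direction without listing those bits.

## 4 Basic Facts

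We use five standard facts.

**Fact 1** [8]. Fix the hint and the random string. The inputs $(x,z)$ that produce a given transcript and are accepted form a product set $A_1\times\dots\times A_m\times S$.

**Fact 2** (see [9]). If $\Delta\not\equiv0$ is analytic on a connected neighborhood of a compact cube, then $|\Delta|\le\varepsilon$ on a subset of the cube of measure at most $C_\Delta\varepsilon^{c_\Delta}$. Indeed, near each point some directional derivative of some order is nonzero, and van der Corput's sublevel estimate applies along lines.

**Fact 3.** Let $E$ have measure $\eta$ in a product of $m$ probability spaces. Draw $J$ independent samples from each factor. All $J^m$ combinations lie in $E$ with probability at least $\eta^{J^m}$. This is Jensen's inequality, applied to one factor at a time.

**Fact 4** (Tarski–Seidenberg [10]). A first-order condition on real numbers, written with integer polynomials, is equivalent to a Boolean combination of sign conditions on finitely many integer polynomials.

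**Fact 5** [11]. Two parties with shared randomness can compare two $n$-bit integers, with error probability $\varepsilon$, by exchanging $O(\log(n/\varepsilon))$ bits.

## 5 Checking Fused Multiply-Add

We begin with a case in which the obstruction has explicit constants. The calculation is a real version of Sárközy's argument in finite fields [12].

**Proposition 1.** *Let $a,b,c$ be independent uniform reals in $[1,2]$. Suppose there is no hint, only the encoders speak, and they send at most $v$ bits. For $|\tau|\le1$, showing the judge $ab+c+\tau$ in place of $ab+c$ changes the acceptance probability by at most $4\sqrt{2^v|\tau|}$.*

*Proof.* Fix the random string. The transcripts partition $[1,2]^3$ into at most $2^v$ product sets. Take one, $A_1\times A_2\times A_3$, with volume $\alpha$. Let $\rho$ be its contribution to the density of $ab+c$. Then
$$\hat\rho(\xi)=\hat 1_{A_3}(\xi)\int_{A_1}\hat 1_{A_2}(\xi a)\,da,\qquad |\hat\rho(\xi)|^2\le|\hat 1_{A_3}(\xi)|^2\,\frac{|A_1||A_2|}{|\xi|},$$
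by Cauchy–Schwarz and Plancherel. Since $|e(\xi\tau)-1|^2\le4\pi|\xi\tau|$, we get $\|\rho(\cdot-\tau)-\rho\|^2\le4\pi|\tau|\alpha$.

This difference has integral zero and is supported in an interval of length 5. Its integral over the judge's accepting set is therefore at most $\sqrt{5\pi|\tau|\alpha}$ in magnitude. The sum of $\sqrt\alpha$ over the partition is at most $2^{v/2}$. ∎

> **Summary:** In this setting, with three 8-bit check symbols of any design, an error of $2^{-40}$ raises the alarm rate by at most 1/64. In double precision, that error exceeds a thousand units in the last place.

## 6 Computations with Defect Zero

We prove Theorem 1(a) with a standard random-phase fingerprint. When $d=0$, we have $\Phi=(y,q)=\sum_i\Phi_i(x_i)$.

Let $T=c2^n$, and let $\theta$ be a shared random vector with independent entries uniform in $[0,T]$. Encoder $i$ sends $\theta\cdot\Phi_i(x_i)$ modulo 1, to accuracy $1/(100m)$. The judge picks, independently of $\theta$, a point $x'\in Q$ with $|f(x')-z|\le K2^{-n}$, and rejects if there is none. It accepts if the messages sum to within 0.05 of $\theta\cdot\Phi(x')$ modulo 1.

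Put $D=\Phi(x)-\Phi(x')$. Since $G$ is bi-Lipschitz, $|D|$ is comparable to $|f(x)-f(x')|$. For a fault-free result, $|D|\lesssim2^{-n}$. Hence $|\theta\cdot D|\le0.04$ if $c$ is small, and the judge accepts.

If $|z-f(x)|>2^{C-n}$ with $C$ large, some entry of $D$ has magnitude at least $1/T$. Given the other entries of $\theta$, the number $\theta\cdot D$ is uniform on an interval of length at least 1. Acceptance requires it to lie within 0.06 of an integer, which has probability at most 0.24. ∎

## 7 Computations with Positive Defect

### 7.1 Errors That Preserve the Checksums

Fix a smooth probability density $\chi$ supported in the interior of $Q$. For a bounded function $u$ on $Q$, let $Pu$ be the density of the image of $\chi u\,dx$ under $\Phi$. Our main estimate is proved in Appendices B and C.

**Theorem 2.** *Let $Q$ be regular, and let $u(x)=\prod_iu_i(x_i)$, where the $u_i$ are measurable and $|u_i|\le1$. For every translation $\tau$ of the $w$ coordinates,*
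$$\|Pu(\cdot-\tau)-Pu\|\lesssim|\tau|^c .$$

Draw $X$ from $\chi$, and for small $\tau$ put $Z_\tau=G(\Phi(X)+\tau)$. Then $Z_0=f(X)$, while $Z_\tau$ is a wrong result with exactly the right checksums. Apply Theorem 2 to the indicator of a product set $A$. Since $Pu$ has bounded support, every measurable $S$ satisfies
$$\big|\Pr[X\in A,\ Z_\tau\in S]-\Pr[X\in A,\ Z_0\in S]\big|\lesssim|\tau|^c. \tag{2}$$
By Fact 1, a $v$-bit protocol with a fixed hint distinguishes $(X,Z_\tau)$ from $(X,Z_0)$ with advantage $O(2^v|\tau|^c)$.

### 7.2 Rounding and Hints

We now prove Theorem 1(b), handling hints by amplification as in [13]. Suppose a checker protects $k$ bits. Choose $|\tau|=C_12^{-k}$ with $C_1$ large. This is possible because $d>0$ and $k\ge C$.

We define a protocol on real inputs $(X,Z)$. The encoders round $X$ down to a grid point $x\in Q$. An *extended hint* consists of an original hint and an integer vector of bounded size. The judge rounds $Z$ to the grid and moves it by that many grid steps, obtaining $z$. There are $L=2^{h+O(1)}$ extended hints. The parties run the checker $\nu=O(h+1)$ times on $(x,z)$, with independent randomness, and take the majority. This reduces both error probabilities to $1/(4L)$.

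When $Z=Z_0$, we have $|Z-\tilde f(x)|\lesssim2^{-n}$. So some extended hint yields $z=\tilde f(x)$ together with its proper hint. The expected number of accepted extended hints is at least 3/4.

When $Z=Z_\tau$, every extended hint yields
$$|z-f(x)|\ge c|\tau|-O(2^{-n})>2^{-k}.$$
The expected number of accepted extended hints is at most 1/4.

By Fact 1 and Eqn. (2), these expectations differ by $O(L\,2^{\nu v}|\tau|^c)$. Taking logarithms gives $k\lesssim(h+1)v$. ∎

Consider any code that tags the inputs of a program, propagates the tags without consulting the data, and compares the final tag with the final result. It is a separate checker for the whole program, with $h=0$.

> **Summary:** With positive defect and no hints, RPC is optimal up to a constant factor. In particular, no propagated code with $v$-bit tags protects more than $O(v)$ bits through one multiplication followed by one addition.

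## 8 Checking with Untrusted Hints

### 8.1 Certifying a Sign

Number the judge as party 0.

**Lemma 2.** *Let $N=\sum_{\alpha=1}^J\prod_{i=0}^mA_{\alpha,i}$, where $J$ is constant and party $i$ knows the $O(n)$-bit integers $A_{\alpha,i}$. For every integer $B$ with $\log_2n\le B\le n$, the sign of $N$ (positive, negative, or zero) can be certified with $O(B)$ hint bits and $O((n/B)\log n)$ check bits. The proper hint is always accepted. A hint claiming a wrong sign is accepted with probability at most 1/3.*

*Proof.* Let $\beta=2^B$. Write each integer as $A=\sum_{0\le j<L}A[j]\beta^j$, where $L=O(n/B)$ and $|A[j]|<\beta$. Expand $N$ and keep the terms of weight at least $t$:
$$S_t=\sum_\alpha\ \sum_{j_0+\dots+j_m\ge t}\beta^{j_0+\dots+j_m}\prod_iA_{\alpha,i}[j_i].$$
Then $S_0=N$, and $\beta^t$ divides $S_t$. Each omitted term has magnitude at most $\beta^{t+m}$, so
$$|N-S_t|\le E\beta^t,\qquad E=JL^{m+1}\beta^m. \tag{3}$$

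Let $t$ be the largest index with $|S_t|>E\beta^t$, or 0 if there is none. Then $t\le(m+1)L$ and $|S_{t+1}|\le E\beta^{t+1}$. Two uses of Eqn. (3) give $|S_t|\le3E\beta^{t+1}$. The hint is $(t,R)$, where $R=S_t/\beta^t$. Since $|R|\le3E\beta$, it has $O(B)$ bits. The claimed sign is that of $R$.

The parties choose a random prime $p$ among the first $Cn$ primes. Each encoder sends all its digits modulo $p$, using $O(L\log n)$ bits. The judge checks that $t$ and $R$ are in the ranges above, that $t=0$ or $|R|>E$, and that $S_t\equiv R\beta^t\pmod p$.

The proper hint passes. Consider any hint that meets the first two conditions. If $S_t=R\beta^t$, then $N$ and $R$ have the same sign, by Eqn. (3) or because $S_0=N$. Otherwise $S_t-R\beta^t$ is a nonzero integer of $O(n)$ bits. It has $O(n)$ prime factors, so the congruence holds with probability at most 1/3. ∎

### 8.2 Algebraic Computations

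We now prove Theorem 1(c). The judge first rejects any $z$ far from $f(Q)$, so all numbers are bounded.

By Fact 4, the comparison of $|z_j-f_j(x)|$ with $\varepsilon$ is decided by the signs of a fixed list of integer polynomials in $(x,z,\varepsilon)$. Take $\varepsilon=2^{-n-1}$. These signs, with the last bits of $z$, decide whether $z$ is correctly rounded. After clearing denominators, each polynomial has the form in Lemma 2.

Certify all the signs, with $B=\lfloor h/C\rfloor$. An incorrect $z$ can be accepted only if some claimed sign is wrong, and the test of that sign fails with probability at least 2/3. If $B<\log_2n$, the encoders instead send their whole operands. In both cases $(h+1)v\lesssim n\log n$.

To protect $k$ bits, truncate $x$ and $z$ to $k+O(1)$ bits, obtaining $x'$ and $z'$. Certify $|z'-f(x')|\le2^{-k-1}$ in the same way. Since $f$ is Lipschitz and $k\le n-C$, this inequality holds for a fault-free result and fails when $|z-f(x)|>2^{-k}$. ∎

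> **Summary:** For an algebraic computation with positive defect, the least total $h+v$ needed to verify correct rounding is between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. Errors in the rounding logic are covered.

## 9 Residue Checking for Multiplication and Division

Multiplication and division have defect zero, but the checker of Section 6 must compute logarithms. We show that residues cannot replace them.

A **residue checker** is a separate checker whose encoders send only values $\lfloor2^jx_i\rfloor\bmod M$, at a cost of $\lceil\log_2M\rceil$ bits each. The integers $0\le j\le n$ and $M\ge2$ may depend on the hint, the random string, and earlier messages. This covers ordinary residues, leading bits, and any combination of the two.

**Corollary 1.** *Consider multiplication or division of operands in $[1,2]$. A residue checker that protects $k$ bits, where $C\le k\le n-C$, has $(h+1)v=\Omega(k/\log n)$. For every $0\le h\le n$, some residue checker verifies correct rounding with $(h+1)v=O(n\log n)$.*

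*Proof.* For the lower bound we may assume $v\le n$. Split the first operand as $a=a'+a''$, with $a',a''\in(1/2,1)$ held by different encoders. Then
$$\lfloor2^ja\rfloor=\lfloor2^ja'\rfloor+\lfloor2^ja''\rfloor+\text{carry},$$
and the carry is decided by comparing two numbers of $O(n)$ bits. By Fact 5, each carry can be found with error $1/(100v)$ using $O(\log n)$ bits.

After a constant number of repetitions, we obtain a separate checker for $f=(a'+a'')b^{\pm1}$ with $O(v\log n)$ check bits. Here $\partial_{a'}f/\partial_bf=\pm b/(a'+a'')$ depends on $a''$. The defect is thus 1, and Theorem 1(b) applies.

For the upper bound, apply Lemma 2 to $ab-(z\pm\varepsilon)$ or to $a-b(z\pm\varepsilon)$, as in Section 8.2. The second pair is the reverse check of [1]. These polynomials are linear in each operand, so only digits of the operands are needed. Their residues follow from $A[j]=\lfloor A/\beta^j\rfloor-\beta\lfloor A/\beta^{j+1}\rfloor$. ∎

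## 10 Related Work

The RPC papers [1][2][3] analyze particular checkers and prove no lower bounds for other codes. Peterson's classification [4] concerns exact addition. Blum and Wasserman [6] check multiplication with random residues of the full-length product, which in our terms is an $n$-bit hint. Algorithm-based fault tolerance [7] uses checksums whose encoders combine many operands at full precision, and such encoders are outside our model. Holland and Xue [17] prove precision lower bounds for verification in a different, oracle-based model.

Hints make our model a form of Merlin–Arthur communication. Square-root bounds in that model are known for set disjointness, from Klauck [13] and from Aaronson and Wigderson [14]. Fingerprinting a truncated product, as in Lemma 2, has a precedent in the polynomial verification algorithms of [15][16].

Additive structure is the known obstruction to expansion in the Elekes–Rónyai theorem [18] and its extensions [19][20][21]. Those results bound sizes of sets, whereas Eqn. (2) compares distributions.

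The closest analytic work is Christ's [22], which follows Bourgain [23] and Joly, Métivier, and Rauch [24]. His trilinear smoothing inequality essentially gives Theorem 2 for two operands and one result. His quadrilinear inequality [25] treats four functions on a planar domain. Both assume that no additive relation exists. We take from him the strategy of combining a phase space decomposition with a sublevel set bound. Theorem 2 allows any number of operands and results, and it allows additive relations. To our knowledge it is new in this generality, as is Theorem 1.

## 11 Conclusions

For analytic computations on regular cubes, the defect decides whether a separate code can use asymptotically fewer check bits than RPC. It is zero for the five operations checked in [1], and positive for fused multiply-add. In the algebraic case, untrusted hints lower the total cost to about $\sqrt n$ bits, even when the rounding logic is checked.

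We have not bounded gate counts, treated encoders that see several operands, or closed the logarithmic gap in Theorem 1. Outside Section 5, our constants are not explicit.

## Appendix A: Regular Cubes

We prove Lemma 1. Choose an open cube on which $df$ has constant rank and $\ker df$ has an analytic basis. The operand $x_i$ is exposed exactly when the $i$th entries of the basis vectors vanish identically. Hence no row of $V$ vanishes identically. Shrink to a cube $Q_0$ on which no row vanishes anywhere.

Let $x[i\leftarrow t]$ denote $x$ with its $i$th entry replaced by $t$. For $x^0\in Q_0$ and $b\in\mathbb R^m$, define
$$a_i^{x^0,b}(t)=-\sum_{l\ne i}b_l\,\frac{V_l\cdot V_i}{|V_i|^2}\big(x^0[i\leftarrow t]\big). \tag{4}$$
Suppose $a$ solves Eqn. (1) on an open subcube containing $x^0$. Taking the inner product of Eqn. (1) with $V_i$ at $x^0[i\leftarrow t]$ gives $a=a^{x^0,a(x^0)}$.

This has two consequences. First, $a$ extends analytically to a solution on $Q_0$, so further shrinking creates no new solutions. Second, a solution that vanishes at one point is zero, so the solution space has finite dimension $\kappa$.

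Integrate a basis of this space to obtain $q=\sum\varphi_i(x_i)$. The appended columns of $V$ force $a_i=0$ for exposed $x_i$, so we may take $\varphi_i=0$ there.

If a solution has $a_l(x_l^0)=0$ for all $l\ne i$, then $a_i(x_i^0)=0$ by Eqn. (1), so $a=0$. Thus the vectors $\varphi_l'(x_l^0)$ with $l\ne i$ span $\mathbb R^\kappa$. The inverse function theorem gives item 3 near $x^0$.

The differentials of $(y,q)$ are therefore independent, and they vanish on $\ker df$. Add components $w$ of $f$ until the differentials span the annihilator of $\ker df$. Then add functions $s$ to complete a coordinate system. Near $x^0$, the map $f$ is independent of $s$ and is an embedding in the other coordinates. A sufficiently small cube has all the stated properties. ∎

## Appendix B: A Sublevel Set Bound

Write $t=(y,w)$. Let $W(x)$ be the matrix whose columns $W^j$ are the vector fields $\partial/\partial t_j$ of the coordinates $(t,q,s)$. Every solution $a$ of Eqn. (1) is the gradient of some $\lambda\cdot q$, so $W^Ta=0$. The next lemma is an approximate version of this statement.

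**Lemma 3.** *Let $\mu_i$ be a measure on $I_i\times\mathbb R$ whose projection to $I_i$ is at most Lebesgue measure. Let $\mu=\prod_i\mu_i$. For $\sigma,R>0$,*
$$\mu\{(x,\xi):\ |V(x)^T\xi|\le\sigma,\ |W(x)^T\xi|\ge R\sigma\}\lesssim R^{-c}.$$

*Proof.* Rescale $\xi$ so that $\sigma=1$. After adding mass and normalizing, we may assume that each $\mu_i$ is a probability measure with uniform projection. Call the set $E$ and its measure $\eta$.

Using Eqn. (4), define an analytic matrix $D$ by
$$D(x^0,x)\,b=V(x)^Ta^{x^0,b}(x).$$
Stack $D(x^0,x^1),\dots,D(x^0,x^m)$ into a matrix $M$. Let $\varrho$ be the largest rank of $M$ on $Q^{m+1}$. Fix a $\varrho\times\varrho$ minor $\Delta\not\equiv0$, with $\Delta=1$ if $\varrho=0$.

For fixed $x^0$, the span of the rows of all the matrices $D(x^0,x)$, $x\in Q$, is generated by at most $m$ of those rows. Its dimension is therefore at most $\varrho$. Where $\Delta\ne0$, it must equal the row space of $M$. At such points,
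$$Mb=0\quad\Longrightarrow\quad a^{x^0,b}\text{ solves Eqn. (1)}. \tag{5}$$

Draw independent samples $(x^j,\xi^j)$ from $\mu$, for $j=0,\dots,m$. By Fact 3, with probability at least $\eta^{(m+1)^m}$, every coordinatewise mixture of these samples lies in $E$. Assume that this happens.

Consider the mixture that takes coordinate $i$ from sample $j$ and the others from sample 0. Taking the inner product of $V^T\xi$ with $V_i/|V_i|^2$ there gives
$$\xi_i^j=a_i^{x^0,\xi^0}(x_i^j)+O(1)\qquad\text{for all }i,j. \tag{6}$$
Since $|V(x^j)^T\xi^j|\le1$, it follows that $|M\xi^0|\lesssim1$.

If $\Delta\ne0$, Cramer's rule gives $b\in\ker M$ with $|\xi^0-b|\lesssim1/|\Delta|$. As $\Delta$ is bounded, Eqn. (6) with $j=0$ yields
$$\xi^0=a^{x^0,b}(x^0)+O(1/|\Delta|).$$
By Eqn. (5), $W(x^0)^T$ annihilates the first term. Hence $R\le|W(x^0)^T\xi^0|\lesssim1/|\Delta|$.

In all cases, then, $|\Delta|\lesssim1/R$. The point $(x^0,\dots,x^m)$ is uniform on $Q^{m+1}$, so Fact 2 gives $\eta^{(m+1)^m}\lesssim R^{-c}$. ∎

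## Appendix C: Proof of Theorem 2

Assume $d>0$, and extend each $u_i$ by zero outside $I_i$. The factors belonging to exposed operands are bounded functions of $y$. They pull out of $Pu$ and are unaffected by translation in $w$. We may therefore replace each of them by a fixed smooth cutoff that equals 1 on the projection of $\operatorname{supp}\chi$.

Let $\lambda$ and $\omega$ be the frequencies dual to $q$ and $t=(y,w)$. We will prove that, for $\Lambda\ge1$,
$$\int_{\mathbb R^\kappa}\int_{\Lambda\le|\omega|\le2\Lambda}|\widehat{Pu}(\lambda,\omega)|^2\,d\omega\,d\lambda\lesssim\Lambda^{-c}. \tag{7}$$
This suffices. Taking $c<2$ and using $\|Pu\|\lesssim1$, Plancherel's theorem gives, for $|\tau|\le1$,
$$\|Pu(\cdot-\tau)-Pu\|^2\lesssim|\tau|^2+\sum_{\Lambda=1,2,4,\dots}\min(1,\Lambda^2|\tau|^2)\,\Lambda^{-c}\lesssim|\tau|^c.$$
The case $|\tau|>1$ is trivial.

We prove Eqn. (7) in three steps. Step 1 sets up test functions, Step 2 treats $|\lambda|\le\Lambda$, and Step 3 extends the bound to all $\lambda$.

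**Step 1**

Let $g$ have norm 1 and Fourier support in $\{|\lambda|\le\Lambda,\ \Lambda\le|\omega|\le2\Lambda\}$. Put $H=\chi\cdot(g\circ\Phi)$, so that $\langle Pu,g\rangle=\langle u,H\rangle$. Since $(\Phi,s)$ is a coordinate system,
$$\|\partial^\alpha H\|\lesssim\Lambda^{|\alpha|}\quad(|\alpha|\le m),\qquad\|YH\|\lesssim1, \tag{8}$$
where $Y$ is any column of $V$ in $\ker df$, viewed as a vector field. The second bound holds because $Y(g\circ\Phi)=0$.

Write $g=\sum_j\partial_{t_j}g_j$, with $\hat g_j=\omega_j\hat g/(2\pi i|\omega|^2)$. Put $H_j=\chi\cdot(g_j\circ\Phi)$. Then
$$\|H_j\|\lesssim\Lambda^{-1},\qquad\|\nabla H_j\|\lesssim1,\qquad\Big\|H-\sum_jW^jH_j\Big\|\lesssim\Lambda^{-1}. \tag{9}$$

**Step 2**

Fix a real $\gamma\in C_c^\infty(-1,1)$ of norm 1. Let $\ell=c\Lambda^{-1/2}$ and $\gamma_\ell(x)=\prod_i\ell^{-1/2}\gamma(x_i/\ell)$. The windowed Fourier transform
$$TF(x,\xi)=\int F(x')\,\gamma_\ell(x'-x)\,e(-\xi\cdot x')\,dx'$$
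is an isometry from $L^2(\mathbb R^m)$ into $L^2(\mathbb R^{2m})$. If $c$ is small and $F$ is supported in $\operatorname{supp}\chi$, then $TF$ vanishes unless $x\in Q$. For smooth such $F$ and a fixed smooth vector field $Y$,
$$\|T(YF)-2\pi i\,(\xi\cdot Y(x))\,TF\|\lesssim\ell\|\nabla F\|+\ell^{-1}\|F\|. \tag{10}$$
To see this, replace $Y(x')$ by $Y(x)$ under the integral. By Plancherel in $\xi$, this costs the first term. Then integrate by parts. The derivative of the window gives the second term.

Combining Eqns. (8)–(10), we find, for each column $Y$ of $V$ in $\ker df$,
$$\|(\xi\cdot Y)\,TH\|\lesssim\Lambda^{1/2},\qquad\Big\|TH-2\pi i\sum_j(\xi\cdot W^j)\,TH_j\Big\|\lesssim\Lambda^{-1/2}.$$
The function $Tu$ is a product of one-dimensional transforms. If $x_i$ is exposed, then $u_i$ is a fixed smooth function, and integration by parts gives $\|\xi_iTu\|\lesssim\Lambda^{1/2}$.

Now cover $Q\times\mathbb R^m$ by four regions.

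- Where $|W^T\xi|\le\Lambda^{5/6}$, the norm of $TH$ is $O(\Lambda^{-1/6})$, because $\|TH_j\|\lesssim\Lambda^{-1}$.
- Where $|\xi\cdot Y|\ge\Lambda^{2/3}$ for some column $Y$ in $\ker df$, the norm of $TH$ is $O(\Lambda^{-1/6})$.
- Where $|\xi_i|\ge\Lambda^{2/3}$ for some exposed $x_i$, the norm of $Tu$ is $O(\Lambda^{-1/6})$.
- Elsewhere, $|V^T\xi|\lesssim\Lambda^{2/3}$ and $|W^T\xi|\ge\Lambda^{5/6}$. The measure $|Tu|^2dx\,d\xi$ is a product measure. The projection of its $i$th factor has as its density a local average of $|u_i|^2$, which is at most 1. By Lemma 3, the norm of $Tu$ on this region is $O(\Lambda^{-c})$.

Both $Tu$ and $TH$ have total norm $O(1)$. Cauchy–Schwarz on each region gives
$$|\langle u,H\rangle|=|\langle Tu,TH\rangle|\lesssim\Lambda^{-c}. \tag{11}$$
If $\kappa=0$, this proves Eqn. (7) by duality.

**Step 3**

For $b\in\mathbb R^\kappa$, let $u_i^b=u_i\,e(-b\cdot\varphi_i)$ and $u^b=\prod_iu_i^b$. Because $q$ is additive, $Pu^b=e(-b\cdot q)Pu$. Hence
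$$N(b):=\int_{|\lambda-b|\le\Lambda}\int_{\Lambda\le|\omega|\le2\Lambda}|\widehat{Pu}|^2\,d\omega\,d\lambda=\sup_g|\langle u^b,H\rangle|^2,$$
with $g$ as in Step 1. The left side of Eqn. (7) is a constant times $\Lambda^{-\kappa}\int N(b)\,db$.

The function $u^b$ is again a bounded product, with the same exposed factors. So Eqn. (11) gives $N(b)\lesssim\Lambda^{-c}$ for every $b$. To integrate over $b$ we need a second bound. Put
$$M_i(b)=\int\frac{|\widehat{u_i^b}(\xi)|^2}{1+\xi^2/\Lambda^2}\,d\xi\le1.$$
By Eqn. (8), $\int|\hat H|^2\prod_i(1+\xi_i^2/\Lambda^2)\,d\xi\lesssim1$. Cauchy–Schwarz then gives $N(b)\lesssim\prod_iM_i(b)$.

Fix $i$, and let $B=B_i$ be as in Lemma 1. For fixed $(\xi_j)_{j\in B}$,
$$\prod_{j\in B}\widehat{u_j^b}(\xi_j)=\int e\Big(-b\cdot\sum_{j\in B}\varphi_j(x_j)\Big)\prod_{j\in B}u_j(x_j)\,e(-\xi_jx_j)\,dx_B.$$
Change variables by the diffeomorphism in item 3 of Lemma 1. Plancherel's theorem shows that this function of $b$ has norm $O(1)$, uniformly in the $\xi_j$. Integrating against the $\kappa$ weights $(1+\xi_j^2/\Lambda^2)^{-1}$ gives
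$$\int\prod_{j\ne i}M_j(b)\,db\le\int\prod_{j\in B}M_j(b)\,db\lesssim\Lambda^\kappa.$$
By Hölder's inequality, used as in the Loomis–Whitney inequality,
$$\int\Big(\prod_jM_j\Big)^{1-1/m}db=\int\prod_i\Big(\prod_{j\ne i}M_j\Big)^{1/m}db\lesssim\Lambda^\kappa.$$
Therefore
$$\int N\,db\le(\sup N)^{1/m}\int N^{1-1/m}\,db\lesssim\Lambda^{\kappa-c/m}.$$
This proves Eqn. (7) and Theorem 2. ∎

## References

[1] Y. Zhang, R. Nathan, and D. J. Sorin. Reduced precision checking to detect errors in floating point arithmetic. arXiv:1510.01145, 2015.

[2] P. J. Eibl, A. D. Cook, and D. J. Sorin. Reduced precision checking for a floating point adder. *DFT*, 2009.

[3] K. Seetharam, L. Keh, R. Nathan, and D. J. Sorin. Applying reduced precision arithmetic to detect errors in floating point multiplication. *PRDC*, 2013.

[4] W. W. Peterson. On checking an adder. *IBM J. Res. Dev.* 2, 1958.

[5] D. Lipetz and E. Schwarz. Self checking in current floating-point units. *ARITH*, 2011.

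[6] M. Blum and H. Wasserman. Reflections on the Pentium division bug. *IEEE Trans. Comput.* 45, 1996.

[7] K.-H. Huang and J. A. Abraham. Algorithm-based fault tolerance for matrix operations. *IEEE Trans. Comput.* C-33, 1984.

[8] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[9] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.

[10] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[11] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[12] A. Sárközy. On sums and products of residues modulo p. *Acta Arith.* 118, 2005.

[13] H. Klauck. Rectangle size bounds and threshold covers in communication complexity. *CCC*, 2003.

[14] S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory* 1, 2009.

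[15] P. Giorgi. A probabilistic algorithm for verifying polynomial middle product in linear time. *Inform. Process. Lett.* 139, 2018.

[16] P. Giorgi, B. Grenet, and A. Perret du Cray. Polynomial modular product verification and its implications. arXiv:2101.02142, 2021.

[17] R. Holland and J. Xue. Precision and query complexity in approximate verification. arXiv:2612.29891, 2026.

[18] G. Elekes and L. Rónyai. A combinatorial problem on polynomials and rational functions. *J. Combin. Theory Ser. A* 89, 2000.

[19] O. E. Raz and Z. Shem Tov. Expanding polynomials: a generalization of the Elekes–Rónyai theorem to d variables. arXiv:1807.02238, 2018.

[20] M. Bays and E. Breuillard. Projective geometries arising from Elekes–Szabó problems. arXiv:1806.03422, 2018.

[21] O. E. Raz and J. Zahl. On the dimension of exceptional parameters for nonlinear projections, and the discretized Elekes–Rónyai theorem. arXiv:2108.07311, 2021.

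[22] M. Christ. On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753, 2020.

[23] J. Bourgain. A nonlinear version of Roth's theorem for sets of positive density in the real line. *J. Analyse Math.* 50, 1988.

[24] J.-L. Joly, G. Métivier, and J. Rauch. Trilinear compensated compactness and nonlinear geometric optics. *Ann. of Math.* 142, 1995.

[25] M. Christ. On implicitly oscillatory quadrilinear integrals. arXiv:2204.03780, 2022.
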